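\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf 1}
\newcommand{\cro}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[A counting proof of the entropy criterion]{A counting proof of the entropy criterion for progressive enlargement with a partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extending work of Meyer and Yor, Aksamit gave an entropy criterion for a martingale inequality to hold when a discrete variable is revealed at a thin random time. The reference filtration is assumed to carry only continuous martingales, and the revealed partition to be measurable at infinity. We give a short proof of this criterion for all exponents, without computing the drift in the enlarged filtration. Sufficiency is a union bound, and necessity follows from one explicit test integral. The inequality is taken over integrators of every finite dimension. Scalar integrators suffice when the filtration has a finite orthogonal martingale basis, and an example shows that they do not suffice in general.
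\end{abstract}

\maketitle

\section{Introduction}

Meyer \cite{meyer} and Yor \cite{yor} related the entropy of a countable partition to the behaviour of martingale spaces when the partition is added to a filtration $\FF$ at time zero. Meyer also asked about information that arrives gradually. Aksamit \cite{aksamit} treated the case of a discrete variable $\xi$ revealed at a thin time $\tau$, that is, a time whose graph is covered by the disjoint graphs of countably many $\FF$-stopping times $T_n$; see \cite{thin}. Related embedding theorems, in terms of generalised entropies, are given in \cite{adi}.

On the cell $C_n^k=\{\tau=T_n<\infty,\ \xi=k\}$, the information received at time $\tau$ is
\[
\ell=-\log \PP(C_n^k\mid\F_{T_n}).
\]
Suppose that all $\FF$-martingales are continuous and that the cells are $\F_\infty$-measurable. Let $\GG$ be the enlarged filtration, and let $1/r=1/p+1/\gamma$ with $r\geq1$. The main theorem of \cite{aksamit}, Theorem 3.2 there, states that the inequality
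\begin{equation}\label{main}
\norm{X}_{S^r(\GG)}\leq K\,\norm{\cro{X}_\infty^{1/2}}_{L^p}
\end{equation}
holds for all integrals $X=\int G\,dY$ of $\GG$-predictable processes against $\FF$-local martingales if and only if $\E[\ell^{\gamma/2}]<\infty$.

The proof in \cite{aksamit} is the only earlier one known to us. It starts from an explicit formula for the $\GG$-drift. A lemma of \cite{yor} reduces \eqref{main} to moment bounds for two brackets. The bracket before $\tau$ is handled by an inequality from \cite{yorin}. The bracket after $\tau$ is compared in both directions with the logarithm of the infimum of a conditional probability, and the law of this infimum is then computed. These last two steps adapt further lemmas of \cite{yor}, for whose contents we rely on the account in \cite{aksamit}.

Our proof uses none of these steps. On each cell, $X$ is the sum of two $\FF$-local martingales, one of them stopped at $\tau$. On average at most $e^b$ cells have conditional probability at least $e^{-b}$. A union bound therefore gives a Gaussian tail for $X$ on $\{\ell\leq b\}$, and integrating this tail gives \eqref{main}. For the converse we stop the stochastic logarithm of $\PP(C_n^k\mid\F_t)$ and use it as a test process.

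The tools are classical. The splitting of predictable processes at $\tau$ is due to Jeulin \cite[Lemma (4,4)]{jeulin}. Counting likely cells goes back to Shannon \cite{shannon}, and information bounds for a sub-Gaussian variable with a randomly selected index are familiar in statistics \cite{rz}. Tail estimates were used to obtain moment inequalities at arbitrary random times in \cite{bjy}. Our contribution is to show that these elementary means, together with the test process, give the whole criterion.

One point in the statement needs care. The dimension of $Y$ is not specified in \cite{aksamit}. In Theorem \ref{th:main} we allow every finite dimension, with one constant $K$. Finite entropy then gives \eqref{main} for scalar $Y$ in particular. Theorem \ref{th:scalar} shows that the inequality for scalar $Y$ alone implies finite entropy when $\FF$ has a finite orthogonal martingale basis, but that \emph{this implication is false in general}. That theorem is not used in the proof of Theorem \ref{th:main}.

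\section{Progressive enlargement with a partition}

\subsection{Preliminaries}

We work on a complete probability space with a filtration $\FF=(\F_t)_{t\geq0}$ satisfying the usual conditions, and we assume that
\begin{equation}\label{C}
\tag{\textbf{C}}\text{every $\FF$-martingale is continuous.}
\end{equation}
We write $X^*=\sup_t|X_t|$, and $G\cdot Y$ for the stochastic integral, which starts from zero. For a continuous semimartingale with canonical decomposition $X=X_0+M+V$, put
\[
\norm{X}_{S^r}=\norm{\cro{M}_\infty^{1/2}}_{L^r}+\Big\|\int_0^\infty|dV_t|\Big\|_{L^r}.
\]
The space $H^p$ consists of the continuous local martingales $M$ for which $\norm{M}_{H^p}=\norm{\cro M_\infty^{1/2}}_{L^p}$ is finite. For $M_0=0$ and $r\geq1$, the Burkholder--Davis--Gundy (BDG) inequality \cite[Chapter IV]{ry} gives $\norm{M^*}_{L^r}\leq c_r\norm{M}_{H^r}$.

We also use two standard facts \cite[Chapter II, Theorems 4 and 5]{protter}. A semimartingale remains one when a countable partition is added at time zero (Jacod). It also remains one in any smaller filtration to which it is adapted (Stricker).

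\subsection{The enlarged filtration}

Let $\xi$ take values in $\{1,2,\dots\}$. Let $\tau$ be a thin time with exhausting sequence $(T_n)$: the $T_n$ are $\FF$-stopping times with disjoint graphs, and $\tau$ equals one of them whenever it is finite. Set
\begin{equation}\label{G}
\G_t=\bigcap_{s>t}\F_s\vee\sigma\big(\xi\id_{\{\tau\leq u\}}:u\leq s\big),\qquad \GG=(\G_t)_{t\geq0}.
\end{equation}
We enumerate the pairs $(n,k)$ by a single index $j\geq1$ and write
\[
C_j=\{\tau=T_n<\infty,\ \xi=k\},\qquad R_j=T_n,\qquad z^j_t=\PP(C_j\mid\F_t).
\]
The sets $C_j$ partition $\{\tau<\infty\}$, and $C_j\in\G_{R_j}$. We also put $R_0=0$.

The filtration $\GG$ lies between $\FF$ and its initial enlargement by the $C_j$. By the two facts above, every $\FF$-local martingale is a $\GG$-semimartingale. Its bracket is the same in both filtrations, and so are its integrals with bounded $\FF$-predictable integrands.

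Let $\X$ be the vector space of integrals $G\cdot Y$, where $Y$ is an $\mathbb R^d$-valued $\FF$-local martingale, $G$ is a bounded $\mathbb R^d$-valued $\GG$-predictable process, and $d\geq1$ is arbitrary.

\begin{lemma}\label{split}
For $X\in\X$ there are continuous $\FF$-local martingales $N^j$, $j\geq0$, with $N^j=0$ on $[0,R_j]$, such that
\[
X_t=N^0_{t\wedge\tau}+\sum_{j\geq1}\id_{C_j}N^j_t,\qquad
\cro X_t=\cro{N^0}_{t\wedge\tau}+\sum_{j\geq1}\id_{C_j}\cro{N^j}_t.
\]
\end{lemma}

\begin{proof}
The $\GG$-predictable sets
\[
A_0=\{(\omega,t):0<t\leq\tau(\omega)\},\qquad A_j=\{(\omega,t):\omega\in C_j,\ t>R_j(\omega)\}
\]
partition $\Omega\times(0,\infty)$. The $\GG$-predictable $\sigma$-field on this space is generated by the sets $F\times(s,\infty)$, where $F\in\F_s$ or $F=\{\xi=k,\tau\leq u\}$ with $u\leq s$. A generator of the second kind misses $A_0$. On $A_j$, $j\geq1$, it agrees with $\emptyset$ or with $\{R_j\leq u\}\times(s,\infty)$. Hence the two predictable $\sigma$-fields have the same trace on each $A_j$.

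Write $X=G\cdot Y$, choose a bounded $\FF$-predictable $G^{(j)}$ equal to $G$ on $A_j$, and put $N^j=(\id_{(R_j,\infty)}G^{(j)})\cdot Y$. Then $\id_{A_0}\cdot X=N^0_{\cdot\wedge\tau}$ and $\id_{A_j}\cdot X=\id_{C_j}N^j$ for $j\geq1$. Summing these integrals, and their brackets, proves the lemma.
\end{proof}

\section{The entropy criterion for a pair $(\xi,\tau)$}

\subsection{Main result}

For $j\geq1$ put
\[
q_j=z^j_{R_j}=\PP(C_j\mid\F_{R_j}),\qquad \ell_j=\log\frac1{q_j}.
\]
Note that $q_j>0$ a.s.\ on $C_j$ and that $q_j=0$ on $\{R_j=\infty\}$. Let $\ell=\ell_j$ on $C_j$ and $\ell=0$ on $\{\tau=\infty\}$. The entropy of order $a>0$ introduced in \cite{aksamit} is
\[
H_a(\xi,\tau)=\sum_{j\geq1}\E[\id_{C_j}\ell_j^{\,a}]=\E[\ell^{\,a}].
\]

\begin{theorem}\label{th:main}
Assume \eqref{C} and that every $C_j$ is $\F_\infty$-measurable. Let $r\in[1,\infty)$ and $p,\gamma\in(0,\infty)$ satisfy $\frac1r=\frac1p+\frac1\gamma$. The following are equivalent.
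\begin{itemize}
\item[(a)] There is $K<\infty$ such that
\[
\norm{X}_{S^r(\GG)}\leq K\,\norm{\cro{X}_\infty^{1/2}}_{L^p}
\]
whenever $X=G\cdot Y$, where $Y$ is an $\FF$-local martingale of any finite dimension and $G$ is a $\GG$-predictable, $Y$-integrable process.
\item[(b)] $H_{\gamma/2}(\xi,\tau)<\infty$.
\end{itemize}
When they hold, $H^p(\FF)$ embeds continuously in $S^r(\GG)$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}

The embedding is the case $G=1$ of (a). It is enough to consider bounded $G$ in (a): apply the inequality to $\id_{\{|G|\leq m\}}\cdot X$ and let $m\to\infty$, using monotone convergence. By Lemma \ref{sign}, condition (a) is then equivalent to the existence of $K^*<\infty$ such that
\begin{equation}\label{max}
\norm{X^*}_{L^r}\leq K^*\norm{\cro X_\infty^{1/2}}_{L^p}\qquad\text{for all }X\in\X.
\end{equation}

\medskip
\noindent\emph{Step 1: \textup{(b)} implies \eqref{max}.}
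Fix $x,v,b>0$. By Markov's inequality,
\begin{equation}\label{count}
\sum_{j\geq1}\PP(q_j\geq e^{-b})\leq e^b\sum_{j\geq1}\PP(C_j)\leq e^b.
\end{equation}
Take $X\in\X$ and the $N^j$ of Lemma \ref{split}. Let $E_j$ be the event that $|N^j_t|>x$ and $\cro{N^j}_t\leq v$ for some $t$. Then
\[
\{X^*>2x,\ \cro X_\infty\leq v,\ \ell\leq b\}\subset E_0\cup\bigcup_{j\geq1}\big(E_j\cap\{q_j\geq e^{-b}\}\big).
\]
Since $q_j$ is $\F_{R_j}$-measurable, the exponential inequality (Lemma \ref{exp}) and \eqref{count} give
\begin{equation}\label{tail}
\PP\big(X^*>2x,\ \cro X_\infty\leq v,\ \ell\leq b\big)\leq2(1+e^b)\,e^{-x^2/(2v)}.
\end{equation}
For $s>0$ choose $x=2s^{1/r}$, $v=s^{2/p}$ and $b=s^{2/\gamma}$. Then $x^2/(2v)=2b$, so
\[
\PP\big((X^*/4)^r>s\big)\leq\PP\big(\cro X_\infty^{p/2}>s\big)+\PP\big(\ell^{\gamma/2}>s\big)+4\exp(-s^{2/\gamma}).
\]
Integrating over $s$ yields
\[
\E\big[(X^*/4)^r\big]\leq\E\big[\cro X_\infty^{p/2}\big]+h,\qquad h:=H_{\gamma/2}(\xi,\tau)+4\Gamma(1+\gamma/2).
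\]
Thus $\norm{\cro X_\infty^{1/2}}_{L^p}\leq h^{1/p}$ implies $\norm{X^*}_{L^r}\leq8h^{1/r}$. By homogeneity, \eqref{max} holds with $K^*=8h^{1/\gamma}$.

\medskip
\noindent\emph{Step 2: \eqref{max} implies \textup{(b)}.}
Fix an integer $m\geq1$ and let $F_j=\{1\leq\ell_j\leq m\}\in\F_{R_j}$. Define
\[
\rho_j=\inf\{t\geq R_j:z^j_t\leq q_j^2\},\qquad
L^j=\frac{\id_{F_j}\id_{(R_j,\rho_j]}}{z^j}\cdot z^j.
\]
The integrand is at most $e^{2m}$, because $z^j$ is continuous. Let $M^j$ be $L^j$ stopped at
\[
\sigma_j=\inf\{t\geq R_j:\cro{L^j}_t\geq4\ell_j\},
\]
so that $\cro{M^j}_\infty\leq4\ell_j$. We claim that
\begin{equation}\label{large}
\PP\big(C_j\cap\{(M^j)^*\geq\ell_j\}\mid\F_{R_j}\big)\geq q_j/2\qquad\text{on }F_j.
\end{equation}
Indeed, by optional stopping,
\[
\PP\big(C_j\cap\{\rho_j<\infty\}\mid\F_{R_j}\big)=\E\big[z^j_{\rho_j}\id_{\{\rho_j<\infty\}}\mid\F_{R_j}\big]\leq q_j^2\leq q_j/2\qquad\text{on }F_j.
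\]
On $C_j\cap F_j\cap\{\rho_j=\infty\}$, It\^o's formula gives
\[
L^j_t=\log(z^j_t/q_j)+\tfrac12\cro{L^j}_t,\qquad t\geq R_j.
\]
If $\sigma_j<\infty$, then $L^j_{\sigma_j}\geq-\ell_j+2\ell_j=\ell_j$. If $\sigma_j=\infty$, then $\liminf_{t\to\infty}L^j_t\geq\ell_j$, because $z^j_t\to\id_{C_j}=1$. In both cases $(M^j)^*\geq\ell_j$, which proves \eqref{large}.

Now put
\[
X=\sum_{j=1}^m\id_{C_j\cap F_j}\,\ell_j^{\frac{\gamma}{2r}-1}M^j,\qquad
h_m=\sum_{j=1}^m\E\big[\id_{C_j\cap F_j}\ell_j^{\gamma/2}\big]<\infty.
\]
The coefficient of $M^j$ is bounded and $\G_{R_j}$-measurable, and $M^j$ vanishes on $[0,R_j]$. Hence $X\in\X$. The cells are disjoint, so \eqref{large} gives $\E[(X^*)^r]\geq h_m/2$. On $C_j\cap F_j$, $j\leq m$, we have $\cro X_\infty\leq4\ell_j^{\gamma/r-1}=4\ell_j^{\gamma/p}$, and elsewhere $\cro X_\infty=0$. Therefore \eqref{max} gives
\[
(h_m/2)^{1/r}\leq2K^*h_m^{1/p},
\]
and so $h_m\leq(4K^*)^\gamma$. Letting $m\to\infty$, we obtain $H_{\gamma/2}(\xi,\tau)\leq1+(4K^*)^\gamma$. \qed

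\begin{remark}
For continuous integrators $Y$, the proof that (b) implies (a) uses neither \eqref{C} nor the $\F_\infty$-measurability of the cells.
\end{remark}

\section{Scalar integrators}

The test integral in Step 2 uses one integrator for each cell. Let (a$_1$) denote condition (a) restricted to real-valued $Y$. Say that $\FF$ has a \emph{finite orthogonal basis} if there are pairwise orthogonal $\FF$-local martingales $B^1,\dots,B^d$ such that every $\FF$-local martingale has the form $Y_0+\sum_i\varphi^i\cdot B^i$ with $\FF$-predictable $\varphi^i$. The filtration of a finite-dimensional Brownian motion is an example.

\begin{theorem}\label{th:scalar}
\textup{(i)} Under the assumptions of Theorem \ref{th:main}, if $\FF$ has a finite orthogonal basis, then \textup{(a$_1$)} is equivalent to \textup{(b)}.

\textup{(ii)} There are $\FF$, $\xi$ and $\tau$ satisfying the assumptions of Theorem \ref{th:main} for which, with $r=1$ and $p=\gamma=2$, condition \textup{(a$_1$)} holds and \textup{(b)} fails.
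\end{theorem}

\begin{proof}
(i) It suffices to deduce (a) for $X\in\X$ from (a$_1$). Write $X$ as a finite sum $\sum_kG^k\cdot Y^k$, with $Y^k=Y^k_0+\sum_i\varphi^{k,i}\cdot B^i$. Put
\[
w^i=1+\sum_k|\varphi^{k,i}|,\qquad X^i=\Big(\sum_kG^k\varphi^{k,i}/w^i\Big)\cdot(w^i\cdot B^i).
\]
Each $X^i$ is the integral of a bounded process against a scalar $\FF$-local martingale. Moreover $X=\sum_{i\leq d}X^i$ and $\cro X=\sum_{i\leq d}\cro{X^i}$. So (a$_1$) with constant $K$ gives (a) with constant $dK$.

(ii) We use independent copies of the classical problem of filtering a sign in Brownian noise. Take an integer-valued variable $D$, fair signs $\varepsilon_1,\varepsilon_2,\dots$ and Brownian motions $W^1,W^2,\dots$, all independent, with $\PP(D=n)=1/(n(n+1))$ for $n\geq1$. Then $\E[D]=\infty$ and $\E[\log D]<\infty$. Let $\FF$ be the augmented filtration generated by $D$, known at time zero, and the processes
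\[
U^i_t=W^i_t+\varepsilon_it,\qquad i\geq1.
\]
On $[0,t]$, the law of $U^i$ given $\varepsilon_i=\pm1$ has density $\exp(\pm U^i_t-t/2)$ with respect to Wiener measure. It follows that, given $\F_t$, the signs are independent, with means $\tanh U^i_t$ and variances $1/\cosh^2U^i_t$. It also follows that
\begin{equation}\label{cosh}
\E[1/\cosh U^i_t]=e^{-t/2}.
\end{equation}

The processes $B^i_t=U^i_t-\int_0^t\tanh U^i_s\,ds$ are $\FF$-martingales, and by L\'evy's theorem they are independent $\FF$-Brownian motions. Since $\tanh$ is Lipschitz, $U^i$ is adapted to the filtration of $B^i$. So $D$ and the $B^i$ generate $\FF$. By It\^o's representation theorem, every real $\FF$-local martingale has the form
\[
Y=Y_0+\sum_{i\geq1}\varphi^i\cdot B^i,\qquad d\cro Y_t=|\varphi_t|^2dt,\qquad|\varphi|^2=\sum_i(\varphi^i)^2.
\]
In particular \eqref{C} holds.

Let $\tau=0$, and let $\xi$ be an integer code for $(D,\varepsilon_1,\dots,\varepsilon_D)$. It is $\F_\infty$-measurable because $U^i_t/t\to\varepsilon_i$. Here $\ell=D\log2$, so $H_1(\xi,\tau)=\infty$ and (b) fails.

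To check (a$_1$), put $\mu^i_t=\id_{\{i\leq D\}}(\varepsilon_i-\tanh U^i_t)$. As $\E[\varepsilon_i\mid\G_t]=\tanh U^i_t+\mu^i_t$, the process $B^i-\int_0^\cdot\mu^i_s\,ds$ is a $\GG$-martingale. For $Y$ as above, let $u=\varphi/|\varphi|$, with $u=0$ where $\varphi=0$. The finite variation part of $X=G\cdot Y$ in $\GG$ is then given by
\[
dV_t=G_t|\varphi_t|\,\eta_t\,dt,\qquad\eta_t=\sum_{i\leq D}u^i_t\mu^i_t.
\]
The direction $u_t$ is $\F_t$-measurable; this is where we use that $Y$ is scalar. Conditional independence of the signs gives
\[
\E[\eta_t^2\mid\F_t]=\sum_{i\leq D}\frac{(u^i_t)^2}{\cosh^2U^i_t}\leq1\wedge\sum_{i\leq D}\frac1{\cosh U^i_t}.
\]
By \eqref{cosh} and the independence of $D$ and $(U^i)_{i\geq1}$,
\[
\E\int_0^\infty\eta_t^2\,dt\leq\E\int_0^\infty\big(1\wedge De^{-t/2}\big)\,dt=2+2\,\E[\log D].
\]
The Cauchy--Schwarz inequality now yields
\[
\norm{X}_{S^1(\GG)}\leq\Big(1+\sqrt{2+2\,\E[\log D]}\Big)\,\norm{\cro X_\infty^{1/2}}_{L^2},
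\]
which is (a$_1$).
\end{proof}

\appendix
\section{Auxiliary lemmas}

Both lemmas are standard, and we prove them for completeness. The first is Bernstein's exponential inequality; see \cite[Chapter IV, Section 3]{ry}. The second is the usual comparison of semimartingale and maximal norms; compare \cite[Chapter V, Section 2]{protter}.

\begin{lemma}\label{exp}
Let $R$ be a stopping time, let $F\in\F_R$, and let $N$ be a continuous local martingale vanishing on $[0,R]$. For $x,v>0$,
\[
\PP\big(F\cap\{|N_t|>x\text{ and }\cro N_t\leq v\text{ for some }t\}\big)\leq2\,\PP(F)\,e^{-x^2/(2v)}.
\]
\end{lemma}

\begin{proof}
Assume $\PP(F)>0$. Since $\id_FN$ is a local martingale, $N$ is a local martingale under $\PP(\cdot\mid F)$. Take $\lambda=x/v$. On the event in question, one of the two positive supermartingales $\exp(\pm\lambda N-\lambda^2\cro N/2)$ exceeds $e^{x^2/(2v)}$. Both start from $1$, so the maximal inequality gives the bound.
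\end{proof}

\begin{lemma}\label{sign}
Let $1\leq r\leq p$. Inequality \eqref{main} holds on $\X$ with some $K<\infty$ if and only if \eqref{max} holds with some $K^*<\infty$.
\end{lemma}

\begin{proof}
By BDG, $\norm{X^*}_{L^r}\leq(1+c_r)\norm X_{S^r(\GG)}$, so \eqref{main} implies \eqref{max}. Conversely, let $X=M+V$ be the $\GG$-decomposition of $X\in\X$. Choose a $\GG$-predictable $\theta$ with values $\pm1$ such that $\theta\,dV=|dV|$. Then $\theta\cdot X\in\X$, both $\theta\cdot X$ and $\theta\cdot M$ have bracket $\cro X$, and
\[
\int_0^\infty|dV_t|\leq(\theta\cdot X)^*+(\theta\cdot M)^*.
\]
Apply \eqref{max} to the first term and BDG to the second. Since $r\leq p$, we get \eqref{main} with $K=1+K^*+c_r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aksamit} A. Aksamit, Entropy and additional utility of a discrete information disclosed progressively in time, arXiv:2603.24266, 2026.

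\bibitem{thin} A. Aksamit, T. Choulli, and M. Jeanblanc, Thin times and random times' decomposition, \emph{Electronic Journal of Probability}, 26:1--22, 2021.

\bibitem{adi} S. Ankirchner, S. Dereich, and P. Imkeller, Enlargement of filtrations and continuous Girsanov-type embeddings, in \emph{S\'eminaire de Probabilit\'es XL}, pp. 389--410, Springer, 2007.

\bibitem{bjy} M. T. Barlow, S. D. Jacka, and M. Yor, Inequalities for a pair of processes stopped at a random time, \emph{Proceedings of the London Mathematical Society} (3), 52:142--172, 1986.

\bibitem{jeulin} T. Jeulin, \emph{Semi-martingales et grossissement d'une filtration}, Springer, 1980.

\bibitem{meyer} P.-A. Meyer, Sur un th\'eor\`eme de J. Jacod, in \emph{S\'eminaire de Probabilit\'es XII}, pp. 57--60, Springer, 1978.

\bibitem{protter} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd edition, Springer, 2004.

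\bibitem{ry} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd edition, Springer, 1999.

\bibitem{rz} D. Russo and J. Zou, How much does your data exploration overfit? Controlling bias via information usage, arXiv:1511.05219, 2015.

\bibitem{shannon} C. E. Shannon, A mathematical theory of communication, \emph{Bell System Technical Journal}, 27:379--423, 623--656, 1948.

\bibitem{yor} M. Yor, Entropie d'une partition, et grossissement initial d'une filtration, in \emph{Grossissements de filtrations: exemples et applications}, pp. 45--58, Springer, 1985.

\bibitem{yorin} M. Yor, In\'egalit\'es de martingales continues arr\^et\'ees \`a un temps quelconque, in \emph{Grossissements de filtrations: exemples et applications}, pp. 110--146, Springer, 1985.

\end{thebibliography}

\end{document}
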